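\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\E}{\boldsymbol{E}}
\newcommand{\ta}[1]{\langle #1\rangle}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\begin{document}

\title{Do sleeping servers need to watch the ages? -- Periodic sleep is asymptotically optimal for many sources of comparable rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A server can save energy by sleeping, at the price of staler information for its users. Earlier analyses of this tradeoff compare particular sleep-wake schemes. We optimize over all causal strategies when the number $k$ of sources is large. The model has a fixed number of identical bufferless servers, Poisson sources of comparable rates, and general processing and setup times of bounded variance. The source of a packet becomes known when its processing starts. We show that a periodic strategy is asymptotically optimal: one server alternates between a fixed batch of packets and a timed sleep, and the others never switch. Provided that one wake-up costs no more than $O(k)$ packets, and under a mild condition on the setup time, every causal strategy is matched by a periodic one for almost all users at once, up to vanishing losses in power and in relative Age of Information (AoI). For fixed positive energy costs and a budget that pays for a non-integer number of servers, we determine the optimal mean AoI up to an additive constant. It equals $c_1k+c_2k^{1/3}+O(1)$ with explicit coefficients, and batches of order $k^{2/3}$ attain it. With one server, the Hysteresis Time, Bernoulli Sleep and Conditional Sleep schemes lose at least order $\sqrt{k}$ in this regime. They can lose more than $50\%$ when wake-ups are expensive.
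\end{abstract}

\section{Introduction}

\subsection{Motivations}

An edge server or a base station often processes status updates for many devices. The freshness of these updates is measured by the age of information, the time since the newest delivered update was generated \cite{kaul}. Putting the server to sleep lowers its power draw. However, all ages grow while it sleeps, and each wake-up takes time and energy.

Xu, Wu, Huang and Sun \cite{xu} modeled this situation as a multi-source M/G/1/1 queue with setup times. They evaluated the Hysteresis Time (HT) and Bernoulli Sleep (BS) schemes and introduced the Conditional Sleep (CS) scheme. For one source, they proved that CS has the smallest AoI of the three under the N-policy when the sleeping probabilities are equal. For several sources they tuned CS numerically, and they named the coordination of several servers as a topic for future work.

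Their work leaves three questions open.
\begin{itemize}
\item What is the smallest AoI that \emph{any} causal strategy can achieve with a given power budget?
\item How far are HT, BS and CS from this limit?
\item How should several servers coordinate their sleep?
\end{itemize}
The main difficulty is the lower bound. A controller may watch all $k$ ages and the elapsed processing times, and it may time every sleep to exploit their fluctuations. The state space therefore grows with $k$, and the wake-up cost makes the control problem nonconvex.

\subsection{Key Contributions}

We answer these questions for a large number of sources. All results assume that the source rates are within a constant factor of each other, that processing and setup times have bounded variance, and that the controller cannot select packets by source. Section~\ref{sec:model} gives the exact conditions.
\begin{itemize}
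\item \emph{A bound for all causal strategies.} We bound the weighted AoI from below in terms of only the throughput and the wake-up frequency. A Periodic Sleep (PS) strategy, which never looks at an age and switches only one server, attains the bound up to lower-order terms. This holds for periods up to order $k$, duty cycles bounded away from $0$ and $1$, and weights of size $O(1/k)$ (Theorem~\ref{thm:main}).
\item \emph{One strategy for almost all users.} Suppose that the net energy of a wake-up is nonnegative and $O(k)$, and that setups are either short or at least as costly as staying awake. For any $\delta>0$ and large $k$, every causal strategy is matched by a PS strategy within a factor $1+\delta$ for all but $\delta k$ users, with at most $\delta$ extra power (Theorem~\ref{thm:universal}).
\item \emph{The tradeoff up to an additive constant.} For fixed positive energy costs and a budget that pays for a non-integer number of servers, the optimal weighted AoI is the sum of explicit terms of order $k$ and $k^{1/3}$, up to a bounded error (Theorem~\ref{thm:cube}).
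\item \emph{The price of existing schemes.} With one server, any scheme that starts afresh at each packet, including HT, BS and CS, loses at least order $\sqrt{k}$ in that regime. When a wake-up costs order $k$ packets, it can lose a factor greater than $1.5$ (Proposition~\ref{prop:memoryless}).
\end{itemize}

Section~\ref{sec:related} reviews related work, and Section~\ref{sec:model} describes the model. Section~\ref{sec:analysis} states the bounds. Section~\ref{sec:opt} optimizes the parameters and compares PS with earlier schemes. Section~\ref{sec:conclusion} concludes. The longer proofs are in the appendices.

\section{Related Work}\label{sec:related}

\subsection{Sleep-wake Control for Delay}

Optimal switching of an M/G/1 server under holding costs goes back to Heyman \cite{heyman}. Maccio and Down \cite{maccio} derived structural properties of optimal policies for several servers with setup times. These works concern delay, where the controller tracks a queue length instead of a vector of ages. The principle that evenly spaced decisions beat independent random ones is familiar from Hajek's work on open-loop admission \cite{hajek}. Our comparison also covers feedback strategies.

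\subsection{Tradeoff between Energy and Freshness}

The closest work is \cite{xu}, whose model is our single-server case. Huang and Gong \cite{huang} and Gong and Huang \cite{gong} analyzed the N-policy, single sleep and multiple sleep for the age of synchronization. These papers evaluate prescribed families of schemes.

Optimality results are available when the sampling of the sources is controlled. Examples are waiting policies for one source \cite{sun} and for several sources \cite{bedewy1}, and a two-threshold policy for a sleeping sensor \cite{gong2}. Bedewy \emph{et al.} \cite{bedewy2} obtained near-optimal sleep rates for contending sensors. Wang, Sheng and Zhang \cite{wang} gave constant-factor approximations for periodic wake schedules of Wi-Fi stations. In our problem the shared server sleeps, so that one decision delays every source. We know of no earlier asymptotically tight AoI bound over all causal strategies for this problem.

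\subsection{Many Sources and Analytical Tools}

Yates and Kaul \cite{yates} observed that several queueing disciplines have the same leading-order AoI when the number of sources is large. Javani, Zorgui and Wang \cite{javani} studied parallel servers that do not sleep. Jiang and Miyoshi \cite{jiang} derived the joint law of the ages in an uncontrolled pushout server.

Our moment identities are instances of the rate conservation principle \cite{miyazawa}. We charge for wake-ups with a verification function, a standard device in control with fixed costs (see, e.g., \cite{harrison}). Our fluid equation is related to the bottleneck system of Sadeghi \emph{et al.} \cite{sadeghi}, who showed that periodic inputs cannot beat a constant one. Here the input is an integer and each switch costs energy, so a constant input is generally unavailable.

\section{System Model}\label{sec:model}

\subsection{Queueing System}

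There are $k$ sources and $m$ identical servers. Source $i$ generates packets for user $i$ as a Poisson process of rate $m\lambda p_i$, where $\sum_ip_i=1$. Each packet goes to a uniformly chosen server. Thus the servers receive independent Poisson streams of rate $\lambda$, and a packet belongs to source $i$ with probability $p_i$. Proposition~\ref{prop:routing} considers controlled routing.

A packet of source $i$ has processing time $H_i$. Let $H$ be the processing time of a packet from a random source, and put
\[
h=\E[H],\qquad \mu=\frac{1}{h+1/\lambda}.
\]
So $\mu$ is the throughput of a server that never sleeps.

A server is busy, idle, asleep or setting up. We call it \emph{awake} if it is busy or idle. A busy server rejects arrivals, and an idle server processes the next arrival at once. To wake up, a server goes through a setup of duration $U$. During sleep and setup it keeps the latest arrival. When the setup ends it processes that packet, or idles if there is none. Processing and setups are never interrupted. A \emph{start} is the beginning of the processing of a packet. At time $0$ all servers are idle and all ages are zero. For $m=1$ this is the model of \cite{xu}.

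\subsection{Sleep-wake Strategies}

A \emph{causal strategy} may at any time put an idle server to sleep or begin the setup of a sleeping server. It may use randomization and the whole history. The history contains all arrival times, all server states, and the sources of the packets already started, and hence all ages. The future is not known. That is, the arrival streams are Poisson with respect to the history, the source and processing time of a packet are independent of the history just before its start, and the length of a setup is independent of the history when it begins. Simultaneous events are handled one at a time.

For $m=1$, we call a strategy \emph{memoryless} if it applies the same rule between any two consecutive starts, using only fresh randomization and the events from the first of the two starts onward. HT, BS and CS are memoryless under each of the wakeup schemes in \cite{xu} (N-policy, single sleep and multiple sleep), for all parameter values.

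We now define \emph{Periodic Sleep}. Write $\rho=J+\alpha$ with $J\in\{0,\dots,m-1\}$ and $0<\alpha<1$. Suppose that $B=\mu\alpha T$ is an integer and that $L=(1-\alpha)T\ge\E[U]$. The strategy $\mathrm{PS}(\rho,T)$ works as follows.
\begin{itemize}
\item $J$ servers never sleep, and $m-J-1$ servers sleep forever.
\item The remaining server processes $B$ packets and goes to sleep. After its next arrival it sleeps for a further time $L-\E[U]$. It then sets up and repeats.
\end{itemize}
The mean period is $B/\mu+L=T$. Keeping a fixed number of servers awake and the others asleep also counts as a PS strategy.

\subsection{Freshness and Energy Metrics}

Let $\Delta_i(t)$ be the time since the generation of the newest packet delivered to user $i$. The AoI of user $i$ and the weighted AoI are
\[
\E[\Delta_i]=\limsup_{t\to\infty}\frac1t\,\E\int_0^t\Delta_i(s)\,ds,
\qquad \Delta_w=\sum_iw_i\,\E[\Delta_i],
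\]
where $w_i\ge0$ and $\sum_iw_i=1$.

We measure power above the sleep level. A server then draws no power when asleep, and it draws $P_B,P_{ID},P_{ST}\ge0$ when busy, idle and setting up. Let $\E[P]$ be the upper limit of the expected time-average power of all servers together. Two constants summarize the energy costs:
\[
\beta=P_Bh+\frac{P_{ID}}{\lambda},\qquad \kappa=P_{ST}\E[U]-\frac{P_{ID}}{\lambda}.
\]
They are the energy per processed packet and the net energy per wake-up.

\subsection{Standing Assumptions}

Fix $m$ and $\varepsilon\in(0,1/2)$. Throughout the paper, $k\ge2/\varepsilon$, $0<\E[U]<\infty$, and for all $i$,
\begin{equation}\tag{A}\label{A}
\frac{\varepsilon}{k}\le p_i\le\frac1{\varepsilon k},\qquad w_i\le\frac1{\varepsilon k},\qquad
\lambda,\,h\ge\varepsilon,\qquad \E[H_i^2],\,\mathrm{Var}[U]\le\frac1\varepsilon .
\end{equation}
Within these limits all parameters may vary with $k$. Unless stated otherwise, the positive constants $c$, $C$, $k_0$ and those implied by $O(\cdot)$ depend only on $\varepsilon$ and $m$. They may change from line to line. Note that $c\le\mu\le C$. We write
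\[
S_1=\sum_i\frac{w_i}{p_i},\qquad S_2=\sum_iw_ip_i ,
\]
which are of order $k$ and $1/k$.

\section{Queueing Analysis}\label{sec:analysis}

\subsection{Energy Consumption Rate}

Let $N(t)$ and $W(t)$ count the starts and the setups begun in $[0,t]$. We say that a strategy has \emph{rates} $(r,f)$ if $(\E[N(t)]/t,\E[W(t)]/t)\to(r,f)$ along some sequence $t\to\infty$. By comparison with renewal processes, every strategy has such a pair, and $r\le m\mu$.

\begin{lem}\label{lem:energy}
A causal strategy with rates $(r,f)$ has $\E[P]\ge\beta r+\kappa f$. The strategy $\mathrm{PS}(\rho,T)$ has rates $(\mu\rho,1/T)$ and $\E[P]=\beta\mu\rho+\kappa/T$.
\end{lem}

\begin{IEEEproof}
At most $m$ processing times extend past $t$. Their sum is at most $\sqrt m$ times the square root of the sum of the squares of all processing times begun by $t$, so its mean is $o(t)$. By Wald's identity, the expected busy time in $[0,t]$ is $h\E[N(t)]-o(t)$. In the same way, the expected setup time is $\E[U]\E[W(t)]-o(t)$. At least $N(t)-W(t)$ starts are arrivals to idle servers, so the expected idle time is at least $\E[N(t)-W(t)]/\lambda$. Adding the three energies gives the inequality. Under PS every setup ends with a start, which gives equality.
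\end{IEEEproof}

\subsection{Closed-form Expression of the Fluid Age}

Let $\bar n(s)$ be the $T$-periodic function that equals $J+1$ on $[0,\alpha T)$ and $J$ on $[\alpha T,T)$. If a user is refreshed by a Poisson process of rate $\gamma\bar n(s)$, its mean age at time $s$ is
\begin{equation}\label{eq:u}
u(s)=\int_0^\infty\exp\Big(-\gamma\int_{s-\tau}^{s}\bar n\Big)\,d\tau .
\end{equation}
This is the periodic solution of $u'=1-\gamma\bar nu$. Let $\Phi(\gamma,\rho,T)$ be its average over a period. Solving the equation on the two phases gives
\begin{equation}\label{eq:closed}
\Phi=\begin{cases}
\dfrac{2-\alpha}{\gamma}+\dfrac{(1-\alpha)^2T}{2}\coth\dfrac{\gamma\alpha T}{2}, & J=0,\\[3mm]
\dfrac{J+1-\alpha}{\gamma J(J+1)}-\dfrac{2}{\gamma^2J^2(J+1)^2T\big(\coth\frac{\gamma J(1-\alpha)T}{2}+\coth\frac{\gamma(J+1)\alpha T}{2}\big)}, & J\ge1.
\end{cases}
\end{equation}
For user $i$ we put $\Phi_i(\rho,T)=\Phi(\mu p_i,\rho,T)$.

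\subsection{Performance Limit of Causal Strategies}

The next theorem is our main result. It says that a strategy that works no faster and wakes no more often than PS cannot have an appreciably smaller AoI.

\begin{thm}\label{thm:main}
Assume \eqref{A}. Let $\rho=J+\alpha<m$ with $\varepsilon\le\alpha\le1-\varepsilon$, and let $1\le T\le k/\varepsilon$.
\begin{enumerate}
\item[(a)] Whenever $\mathrm{PS}(\rho,T)$ is defined, it gives $\E[\Delta_i]\le\Phi_i(\rho,T)+C$ for every user $i$. Keeping $j\ge1$ servers awake gives $\E[\Delta_i]\le1/(j\mu p_i)+C$.
\item[(b)] Every causal strategy with rates $r\le\mu\rho$ and $f\le1/T$ satisfies
\begin{equation}\label{eq:lower}
\Delta_w\ \ge\ \sum_iw_i\Phi_i(\rho,T)-C\Big(1+\frac{T^{3/2}}{k}\Big).
\end{equation}
The term $T^{3/2}/k$ can be dropped if all $p_i$ are equal and $H\le1/\varepsilon$ almost surely.
\item[(c)] Every causal strategy with rates $(r,f)$ satisfies $(1+C/k)\Delta_w\ge S_1/r$.
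\end{enumerate}
\end{thm}

\begin{IEEEproof}
See Appendix~\ref{app:upper} for (a) and Appendix~\ref{app:lower} for (b) and (c).
\end{IEEEproof}

The main term in \eqref{eq:lower} is of order $k$. The error is $O(\sqrt k)$ in the whole range, and it is $O(1)$ when $T=O(k^{2/3})$.

The proof of (b) has two ideas. First, an exact identity expresses the weighted age through the second moments of certain scalar processes. Each of them behaves like the fluid age \eqref{eq:u} with a small noise, whatever the controller does. Second, the mean of such a process is fixed by the throughput, so a small second moment requires it to stay in a narrow band. Inside the band it drifts up when at most $J$ servers are awake, and down otherwise. Each wake-up therefore pays for at most one downward and one upward crossing. These crossings are slowest with exactly $J+1$ and $J$ servers awake, and this is what PS does.

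\subsection{Optimality for Almost All Users}

The strategy $\mathrm{PS}(\rho,T)$ depends on neither the weights nor the individual source rates. This leads to a statement that involves no weights.

\begin{thm}\label{thm:universal}
Assume \eqref{A}, $\beta\le1/\varepsilon$ and $0\le\kappa\le k/\varepsilon$. Assume also that $\E[U]\le1/\varepsilon$ or $\kappa\ge\beta\mu\E[U]$. Let $0<\delta<1$ and $k\ge k_0(\varepsilon,m,\delta)$. Then for every causal strategy there is a PS strategy with $\E[P^{PS}]\le\E[P]+\delta$ and
\[
\E[\Delta_i^{PS}]\le(1+\delta)\,\E[\Delta_i]
\]
for all but at most $\delta k$ users $i$.
\end{thm}

\begin{IEEEproof}
See Appendix~\ref{app:universal}.
\end{IEEEproof}

The condition $\kappa\ge\beta\mu\E[U]$ says that a wake-up costs at least as much as staying awake for the length of a setup. It allows mean setup times of order $k$. A controller may still favor a chosen user by sleeping just after serving that user. Theorem~\ref{thm:universal} shows that it cannot give a fixed relative gain to a fixed fraction of the users.

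\section{Optimal Parameter Selection and Strategy Comparison}\label{sec:opt}

\subsection{The Optimal Age-Energy Tradeoff}

Write the power budget as $\beta\mu\rho_0$, so that $\rho_0$ is the number of awake servers it would pay for if wake-ups were free. Define
\[
\Delta^*=\inf\{\Delta_w:\ \text{causal strategies with }\E[P]\le\beta\mu\rho_0\}.
\]
We now take the energy costs to be of constant order:
\begin{equation}\tag{B}\label{B}
\varepsilon\le\beta,\kappa\le\frac1\varepsilon,\qquad \E[U]\le\frac1\varepsilon,\qquad
\rho_0=J+\alpha_0<m,\qquad \varepsilon\le\alpha_0\le1-\varepsilon .
\end{equation}
Put
\[
A=\frac{\kappa S_1}{\beta\mu^2\rho_0^2},\qquad
Q=\frac{\mu S_2\,\alpha_0^2(1-\alpha_0)^2}{12\rho_0},\qquad
T_*=\Big(\frac{A}{2Q}\Big)^{1/3}.
\]

\begin{thm}\label{thm:cube}
Assume \eqref{A}, \eqref{B} and $k\ge k_0$. Then
\begin{equation}\label{eq:cube}
\Delta^*=\frac{S_1}{\mu\rho_0}+3\Big(\frac{A^2Q}{4}\Big)^{1/3}+O(1).
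\end{equation}
The PS strategy with $J$ permanently awake servers, batch size $B=\lceil\mu\alpha_0T_*\rceil$ and period $T=(B+\kappa/\beta)/(\mu\alpha_0)$ meets the budget and has $\Delta_w\le\Delta^*+C$.
\end{thm}

\begin{IEEEproof}
See Appendix~\ref{app:cube}.
\end{IEEEproof}

The second term in \eqref{eq:cube} is the minimum of $A/T+QT^2$. Here $A/T$ is the age lost because wake-ups use part of the budget, and $QT^2$ is the age lost because service is uneven. For one server and equal source rates, the theorem reads
\[
\Delta^*=\frac1{\mu\rho_0}\bigg[k+\Big(\frac{3\kappa(1-\rho_0)}{4\beta}\Big)^{2/3}k^{1/3}\bigg]+O(1),
\qquad
B=\bigg\lceil\Big(\frac{6\kappa k^2}{\beta(1-\rho_0)^2}\Big)^{1/3}\bigg\rceil .
\]
With equal rates, the bound of Theorem~\ref{thm:main}(a) is the same for every user. Hence \eqref{eq:cube} also gives the tightest common AoI requirement that the budget can meet for all users. This is the symmetric case of problem \textbf{P2} in \cite{xu}, taken over all causal strategies.

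When each source has a rate bounded away from zero, a dispatcher does not change the answer.

\begin{prop}\label{prop:routing}
In Theorem~\ref{thm:cube}, assume also that $\lambda\ge\varepsilon k$ and $\varepsilon\le P_{ID}\le1/\varepsilon$. Then the theorem remains true if the controller may route each arrival to any server or discard it, without seeing its source.
\end{prop}

\begin{IEEEproof}
See Appendix~\ref{app:cube}.
\end{IEEEproof}

\subsection{Comparison with HT, BS and CS}

\begin{prop}\label{prop:memoryless}
Assume \eqref{A}, $m=1$, $\beta>0$, $\kappa\ge0$, $\varepsilon\le\rho_0\le1-\varepsilon$ and $k\ge k_0$. Every memoryless strategy with $\E[P]\le\beta\mu\rho_0$ satisfies
\begin{equation}\label{eq:memoryless}
\Delta_w\ge\frac1{\mu\rho_0}\bigg(\sqrt{S_1-C}+(1-\rho_0)\sqrt{\frac{\kappa}{2\beta}}\bigg)^2 .
\end{equation}
In particular, the following hold for every such strategy.
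\begin{enumerate}
\item[(a)] Under \eqref{B}, $\Delta_w\ge\Delta^*+c\sqrt k$.
\item[(b)] If $p_i=1/k$ for all $i$, $\kappa=2\beta k$ and $\E[U]\le2k/\mu$, then
\[
\frac{\Delta_w}{\Delta^*}\ge\frac{(2-\rho_0)^2}{2}\tanh1-\frac Ck .
\]
\end{enumerate}
\end{prop}

\begin{IEEEproof}
See Appendix~\ref{app:memoryless}.
\end{IEEEproof}

The ratio in (b) exceeds $1.5$ when $\rho_0\le0.01$ and $k$ is large. The loss comes from the batch size. Under a memoryless strategy, the number of packets between two sleeps is geometric. CS changes which packets are followed by a sleep, but it does not change this law.

\section{Conclusion and Future Research}\label{sec:conclusion}

For many sources of comparable rates, and under the cost conditions above, it is asymptotically optimal to let one server sleep periodically and to leave the others as they are. With fixed energy costs, observing the ages and coordinating the servers in more elaborate ways can improve the weighted AoI by at most a constant. In that regime the gain of PS over the earlier schemes is guaranteed only in the second-order term. It reaches the leading term when wake-ups are expensive.

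We have not tracked the constants, so the results say little about small $k$. They also do not cover systems in which a few sources carry most of the traffic or most of the weight. Finally, a controller that can choose which source to serve faces a scheduling problem, to which our lower bound does not apply.

\appendices

\section{Properties of the Fluid Age}\label{app:fluid}

Let $\alpha$ and $T$ be as in Theorem~\ref{thm:main}, and let $\gamma=\mu p_i$ for some $i$. Then $\gamma$ is of order $1/k$ and $\gamma T\le C$. Put
\[
a=\min u,\qquad b=\max u,\qquad g(y)=\big((y-a)(b-y)\big)^+ .
\]

\begin{lem}\label{lem:fluid}
We have $0<a\le1/(\gamma\rho)\le\Phi\le b\le Ck$ and $b-a\le T$. For $y\in[a,b]$,
\begin{equation}\label{eq:drift}
1-\gamma Jy\ge c,\qquad \gamma(J+1)y-1\ge c .
\end{equation}
Moreover,
\begin{equation}\label{eq:K}
\Phi=a+b-ab\gamma\rho-\frac KT,\qquad
K=\int_a^b\Big(\frac{\gamma J}{1-\gamma Jy}+\frac{\gamma(J+1)}{\gamma(J+1)y-1}\Big)g(y)\,dy,
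\end{equation}
and
\begin{equation}\label{eq:expand}
\Phi=\frac1{\gamma\rho}+\frac{\gamma\alpha^2(1-\alpha)^2T^2}{12\rho}+O(\gamma^2T^3).
\end{equation}
\end{lem}

\begin{IEEEproof}
The inner integral in \eqref{eq:u} lies between $J\tau$ and $(J+1)\tau$, and it is within $T$ of $\rho\tau$. For $\tau\ge2T/\varepsilon$ it therefore lies between $(J+\varepsilon/2)\tau$ and $(J+1-\varepsilon/2)\tau$. With $v_0=2\gamma T/\varepsilon\le C$, this gives
\[
\int_0^{v_0}e^{-(J+1)v}dv+\int_{v_0}^\infty e^{-(J+1-\varepsilon/2)v}dv
\ \le\ \gamma u\ \le\
\int_0^{v_0}e^{-Jv}dv+\int_{v_0}^\infty e^{-(J+\varepsilon/2)v}dv .
\]
Hence $0<\gamma u\le C$, and \eqref{eq:drift} holds. So $u$ rises from $a$ to $b$ while $\bar n=J$, and falls back while $\bar n=J+1$. Since $u'\le1$, we get $b-a\le T$.

Write $\mathrm{av}$ for the average over a period. Averaging the derivatives of $u$ and $u^2/2$ gives
\[
\gamma\,\mathrm{av}(\bar nu)=1,\qquad \gamma\,\mathrm{av}(\bar nu^2)=\Phi .
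\]
The first identity shows that $1/(\gamma\rho)\in[a,b]$. In the second, substitute $u^2=(a+b)u-ab-g(u)$. The change of variable $y=u(s)$ on each phase shows that $\gamma\,\mathrm{av}(\bar ng(u))=K/T$. This proves \eqref{eq:K}.

Now let $\tilde u=u-1/(\gamma\rho)$. The two identities give $\mathrm{av}(\bar n\tilde u)=0$ and
\[
\Phi-\frac1{\gamma\rho}=\gamma\,\mathrm{av}(\bar n\tilde u^2)\ge0 .
\]
As $|\tilde u|\le T$, we have $\tilde u'=1-\bar n/\rho+O(\gamma T)$. Consider the centered triangular wave with slope $1-\bar n/\rho$. Its range has length $d=\alpha(1-\alpha)T/\rho$, and on each phase it has mean $0$ and mean square $d^2/12$. Both the wave and $\tilde u$ have $\bar n$-weighted mean zero, so they differ by $O(\gamma T^2)$. This proves \eqref{eq:expand}.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:main}(a)}\label{app:upper}

Fix a user $i$, and write $p=p_i\le1/2$ and $\gamma=\mu p$. Under PS the working servers are independent. On one of them, the time from the $n$th start to the next is the sum of a processing time, an exponential time of rate $\lambda$, and, if $B$ divides $n$, an independent copy of $L-\E[U]+U$. For a server that never sleeps we take $L=0$ and $B=1$.

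\subsection{From Deliveries to Starts}

Let $x^j(s)$ be the time since the last start of a source $i$ packet on server $j$. Let $\Delta^j(s)\ge x^j(s)$ be the age that results from the deliveries of server $j$ alone. Then
\[
\Delta_i\le\min_j\Delta^j\le\min_jx^j+\sum_j(\Delta^j-x^j).
\]
For the $\nu$th source $i$ packet started on server $j$, let $H_\nu$ be its processing time, $\omega_\nu$ its waiting time, and $I_\nu$ the time until the next such start. The integral of $\Delta^j-x^j$ over this interval is at most $H_\nu(I_{\nu-1}+\omega_{\nu-1})+\omega_\nu I_\nu$.

The variable $H_\nu$ is independent of $(I_{\nu-1},\omega_{\nu-1})$. Given the position of the packet in its batch, $\omega_\nu$ is independent of $I_\nu$. It is either zero or a backward recurrence time of the arrival process, so its mean is at most $1/\lambda$. The mean interval length is at least $1/\lambda$. Thus the long-run average of $\Delta^j-x^j$ is at most $2\E[H_i]+1/\lambda\le C$.

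Each $x^j$ regenerates when a source $i$ packet opens a batch. The cycle length has a density and a finite second moment. Hence $x^j(s)$ converges in law to a variable $x^j_\infty$, and the time averages of $\E[(x^j(s)-M)^+]$ converge to $\E[(x^j_\infty-M)^+]$ for every $M$. By truncation, the time average of $\E[\min_jx^j(s)]$ converges to $\E[\min_jx^j_\infty]$, where the $x^j_\infty$ are independent.

\subsection{Replacing One Server by Its Fluid Version}

The fluid version of a server refreshes the user at Poisson rate $\gamma$ for a time $B/\mu$, pauses for a time $L$, and repeats. Let $\hat x^j$ be its age at a uniformly distributed phase. At most one server pauses, so $\E[\min_j\hat x^j]=\Phi_i(\rho,T)$ by \eqref{eq:u}. If $j$ servers work and none pauses, this mean is $1/(j\gamma)$. It therefore suffices to show that replacing one $x^j_\infty$ by $\hat x^j$ lowers the expected minimum by at most $C$.

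Let $\Theta$ be the minimum of the other ages, with $\Theta=\infty$ if there are none. Put $\Psi(x)=\int_0^x\E[\min(s,\Theta)]\,ds$. Then $0\le\Psi'(x)\le x$, and $\Psi'$ is $1$-Lipschitz. By the renewal-reward theorem, the two expected minima are
\[
\frac{\E[\Psi(I)]}{\E[I]}\qquad\text{and}\qquad\frac{\E[\Psi(\hat I)]}{\E[\hat I]},
\]
where $I$ and $\hat I$ are typical intervals between refreshes. The two refresh rates agree, so $\E[I]=\E[\hat I]\ge ck$. It remains to prove that
\begin{equation}\label{eq:swap}
\E[\Psi(I)]\le\E[\Psi(\hat I)]+Ck .
\end{equation}

Let $\upsilon$ be uniform on $[0,B)$, and define
\[
\ell(x)=\frac x\mu+L\Big\lfloor\frac{\upsilon+x}{B}\Big\rfloor,\qquad \Lambda(x)=\E[\Psi(\ell(x))].
\]
Since $L/B\le C$ and $L\le Ck$, we have $\ell(x)\le C(x+k)$. The fluid interval has the law of $\ell(\xi)$, where $\xi$ is an independent exponential variable of rate $p$. So $\E[\Psi(\hat I)]=\E[\Lambda(\xi)]$.

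The real interval contains $G$ packets, where $G$ is geometric with parameter $p$. The batch positions of successive source $i$ packets form a random walk modulo $B$. The interval thus begins at a uniform position $\lfloor\upsilon\rfloor+1$ and contains $\lfloor(\upsilon+G)/B\rfloor$ sleeps. Its first packet is from source $i$. The others are not, and their mean processing time is $h+p(h-\E[H_i])/(1-p)$. Given $G$ and $\upsilon$, the difference $I-\ell(G)$ therefore has mean $O(1+pG)$ and variance $O(G)$. Taylor's inequality gives
\[
\E[\Psi(I)]\le\E[\Lambda(G)]+C\,\E\big[(G+k)(1+pG)+G+(1+pG)^2\big]\le\E[\Lambda(G)]+Ck .
\]
Finally, $\Lambda$ is increasing and $G$ is stochastically smaller than $\xi+1$. Since $\E[\ell(x+1)-\ell(x)]=1/\mu+L/B\le C$, we have $\Lambda(x+1)-\Lambda(x)\le C(x+k)$. Hence $\E[\Lambda(G)]\le\E[\Lambda(\xi)]+Ck$, and \eqref{eq:swap} follows. \hfill$\blacksquare$

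\section{Proof of Theorem~\ref{thm:main}(b) and (c)}\label{app:lower}

Fix a causal strategy with $\Delta_w<\infty$. Let $t\to\infty$ along a sequence that realizes its rates $(r,f)$. In this appendix, $o(1)$ refers to this limit with all parameters fixed. For a process $F$, write
\[
\ta F=\frac1t\,\E\int_0^tF(s)\,ds,\qquad [F]=\frac1t\,\E\sum_{\text{starts in }[0,t]}F,
\]
where $F$ is evaluated just before each start. We use the same notation for quantities attached to a start, such as jump sizes. Note that $[1]\to r\le C$.

Let $x_i(s)$ be the time since the last start of a source $i$ packet on any server, or since time $0$ if there is none. Then $x_i\le\Delta_i$, so
\[
X_t:=\sum_iw_i\ta{x_i}\le\Delta_w+o(1).
\]

\subsection{Reduction to Scalar Processes}

\begin{lem}\label{lem:reduce}
For each $l$ with $w_l>0$ there are adapted processes $Y_l$ and $R_l$ with the following properties. The process $Y_l$ grows at unit rate between starts. At a start it decreases by an amount $D_l$, possibly negative, whose conditional mean given the history is $p_lY_l+R_l$. Moreover,
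\begin{gather}
(1+C/k)\,X_t\ge\sum_lw_lp_l[Y_l^2],\label{eq:r1}\\
p_l[Y_l]\to1,\label{eq:r2}\\
[R_l^2]\le\frac{CX_t}{k^2},\qquad [(D_l-p_lY_l-R_l)^2]\le\frac{CX_t}{k}.\label{eq:r3}
\end{gather}
\end{lem}

\begin{IEEEproof}
Put $q_i=1-p_i$. Let $y_i$ begin at $0$, grow at unit rate, and be multiplied by $q_i$ at every start. Let $z_i=x_i-y_i$, which is constant between starts. At a start,
\[
z_i\mapsto q_iz_i-\eta_i,\qquad \eta_i=\big(\one\{\text{the source is }i\}-p_i\big)x_i .
\]
Given the history, $\eta_i$ has mean $0$, and $\eta_i\eta_j$ has mean $(p_i\one\{i=j\}-p_ip_j)x_ix_j$.

To remove boundary terms, append at time $t$ an infinite sequence of fictitious starts. They take no time and have fresh independent sources. Write $[F]_\infty$ for the analogue of $[F]$ that includes them. All coordinates are bounded by $t$ in absolute value, and they decay geometrically in $L^1$ along the fictitious starts. So all sums below converge. For any product of two coordinates, the expected growth between starts and the expected jumps add up to zero. Applying this to $x_i^2$, $y_l^2$, $y_lz_i$ and $z_iz_j$ gives
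\begin{gather}
2\ta{x_i}=p_i[x_i^2]_\infty,\qquad
2\ta{y_l}=(1-q_l^2)[y_l^2]_\infty,\qquad
\ta{z_i}=(1-q_lq_i)[y_lz_i]_\infty,\label{eq:cons}\\
(1-q_iq_j)[z_iz_j]_\infty=(p_i\one\{i=j\}-p_ip_j)[x_ix_j]_\infty .\nonumber
\end{gather}
In particular, $[z_i^2]_\infty\le\ta{x_i}/p_i$, and $[z_iz_j]_\infty\le0$ for $i\ne j$. Treating positive and negative coefficients separately, we obtain for all real $d_i$
\begin{equation}\label{eq:negcor}
\Big[\Big(\sum_id_iz_i\Big)^2\Big]_\infty\le2\sum_i\frac{d_i^2\ta{x_i}}{p_i}.
\end{equation}

Define
\[
c_{li}=w_i\frac{1-q_lq_i}{1-q_l^2},\qquad Z_l=\sum_ic_{li}z_i,\qquad Y_l=y_l+Z_l .
\]
By \eqref{A}, $0\le c_{li}\le Cw_i$, and so
\begin{equation}\label{eq:csum}
\sum_ic_{li}^2\ta{x_i}\le CX_t/k .
\end{equation}
By \eqref{eq:cons},
\[
\frac{1-q_l^2}{2}\big([Y_l^2]_\infty-[Z_l^2]_\infty\big)=\ta{y_l}+\sum_iw_i\ta{z_i}.
\]
Multiplying by $w_l$ and summing over $l$ yields the exact identity
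\begin{equation}\label{eq:identity}
X_t=\sum_lw_lp_l\Big(1-\frac{p_l}2\Big)\big([Y_l^2]_\infty-[Z_l^2]_\infty\big).
\end{equation}
By \eqref{eq:negcor} and \eqref{eq:csum}, $p_l[Z_l^2]_\infty\le CX_t/k$. Since $[Y_l^2]\le[Y_l^2]_\infty$, this proves \eqref{eq:r1}.

At a start, $Y_l$ decreases by
\[
D_l=p_lY_l+R_l+\sum_ic_{li}\eta_i,\qquad R_l=\sum_ic_{li}(p_i-p_l)z_i .
\]
The bound on $[R_l^2]$ follows from \eqref{eq:negcor}, \eqref{eq:csum} and $|p_i-p_l|\le C/k$. The conditional variance of $\sum_ic_{li}\eta_i$ is at most $\sum_ip_ic_{li}^2x_i^2$. Together with \eqref{eq:cons} and \eqref{eq:csum}, this proves \eqref{eq:r3}.

Finally, summing the increments up to time $t$ gives
\[
\E[y_l(t)]=t-tp_l[y_l],\qquad \E[z_i(t)]=-tp_i[z_i].
\]
The quantity $X_t$ is bounded in $t$. So is $[z_i^2]_\infty$ when $w_i>0$. By \eqref{eq:identity}, so are $[Y_l^2]_\infty$ and $[y_l^2]_\infty$ when $w_l>0$. The first fictitious start shows that $\E[y_l(t)^2]\le t[y_l^2]_\infty$ and $\E[z_i(t)^2]\le t[z_i^2]_\infty$. Both means above are therefore $o(t)$, and \eqref{eq:r2} follows.
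\end{IEEEproof}

By the Cauchy--Schwarz inequality, $[Y_l]^2\le[1][Y_l^2]$. With \eqref{eq:r1} and \eqref{eq:r2}, this shows that $r>0$ and proves part (c).

\subsection{Starts and Awake Time}

Let $n(s)$ be the number of awake servers. The next lemma says that starts occur at a rate close to $\mu n(s)$ when tested against a slowly varying process.

\begin{lem}\label{lem:through}
Let $\psi(s)$ be adapted with $|\psi|\le M$. Suppose that its expected total variation on $[0,t]$ is at most $Vt+o(t)$. Then for every $\theta>0$,
\[
\big|[\psi]-\mu\ta{n\psi}\big|\le C\big(\theta V+M\,\E[(H-\theta)^+]+Mf\big)+o(1).
\]
\end{lem}

\begin{IEEEproof}
Write $n=n_B+n_{ID}$ for the numbers of busy and idle servers. Let $\psi_\nu$ be the value of $\psi$ just before the $\nu$th start, and let $H_\nu$ be the processing time of that packet. By independence, $t\,h[\psi]=\E\sum_{\nu\le N(t)}\psi_\nu H_\nu$.

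Over the part of this processing interval that lies in $[0,t]$, the integral of $|\psi(s)-\psi_\nu|$ is at most $2M(H_\nu-\theta)^+$ plus $\theta$ times the variation of $\psi$ there, counting the jump at the start. At most $m$ such intervals overlap. The parts beyond $t$ have total mean length $o(t)$, as in Lemma~\ref{lem:energy}. Hence
\begin{equation}\label{eq:busy}
\big|h[\psi]-\ta{n_B\psi}\big|\le m\theta V+2Mr\,\E[(H-\theta)^+]+o(1).
\end{equation}
Arrivals to idle servers have intensity $\lambda n_{ID}$, and they account for all but at most $W(t)$ starts. Hence
\begin{equation}\label{eq:idle}
\big|\lambda^{-1}[\psi]-\ta{n_{ID}\psi}\big|\le Mf/\lambda+o(1).
\end{equation}
Add the two bounds and multiply by $\mu$.
\end{IEEEproof}

\subsection{Charging the Wake-ups}

We now prove (b). We may assume that $\Delta_w\le\sum_iw_i\Phi_i$, so that $X_t\le Ck$ for large $t$. Fix $l$ with $w_l>0$ and drop the index $l$. Let $\gamma=\mu p$, and take $a$, $b$, $g$, $K$ and $\Phi$ from Appendix~\ref{app:fluid}. By \eqref{eq:r1}, it is enough to show that
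\begin{equation}\label{eq:goal}
p[Y^2]\ge\Phi-CT^{3/2}/k-o(1).
\end{equation}
We need only consider those $t$ for which $p[Y^2]\le\Phi\le Ck$. For them, \eqref{eq:r3} gives
\begin{equation}\label{eq:DR}
[D^2]\le C,\qquad [|D|]\le C,\qquad [|R|]\le C/\sqrt k .
\end{equation}

For $\sigma\in\{0,1\}$, define
\[
\psi_\sigma(y)=\frac{p\,g(y)}{1-\gamma(J+\sigma)y},\qquad
\varphi_\sigma(y)=\mu(J+\sigma)\int_a^y\psi_\sigma ,
\]
with $\psi_\sigma=0$ outside $[a,b]$. These functions have four properties, which follow from Lemma~\ref{lem:fluid} and $\gamma T\le C$.
\begin{enumerate}
\item[(i)] $\psi_0\ge0\ge\psi_1$.
\item[(ii)] $0\le\varphi_0-\varphi_1\le K$.
\item[(iii)] $py\,\varphi_\sigma'(y)=\psi_\sigma(y)-p\,g(y)$ for all real $y$.
\item[(iv)] $\psi_\sigma$ and $\varphi_\sigma'$ are bounded by $CT^2/k$ and are Lipschitz with constant $CT/k$.
\end{enumerate}
Let $\sigma(s)=\one\{n(s)\ge J+1\}$ and $\psi(s)=\psi_{\sigma(s)}(Y(s))$. By (i),
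\begin{equation}\label{eq:sign}
(J+\sigma)\psi\ge n\psi\qquad\text{at all times.}
\end{equation}

We follow the bounded process $\varphi_{\sigma(s)}(Y(s))$ over $[0,t]$. It changes in three ways.
\begin{itemize}
\item Between events it grows at rate $\mu(J+\sigma)\psi$, which is at least $\mu n\psi$ by \eqref{eq:sign}.
\item At a start its increment is at least $-\varphi_\sigma'(Y)D-C(T/k)D^2$, by (iv). By (iii), the first term has conditional mean $p\,g(Y)-\psi-\varphi_\sigma'(Y)R$.
\item By (ii), it does not decrease when $\sigma$ falls, and it decreases by at most $K$ when $\sigma$ rises. A rise requires the end of a setup, so there are at most $W(t)$ rises.
\end{itemize}
Take expectations and divide by $t$. The total change contributes $o(1)$, so
\begin{equation}\label{eq:charge}
p[g(Y)]\le Kf+\big([\psi]-\mu\ta{n\psi}\big)+\frac{CT^2}{k}[|R|]+\frac{CT}{k}[D^2]+o(1).
\end{equation}

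The total variation of $Y$ on $[0,t]$ is $t+\sum|D|$, and $\sigma$ changes at most $2W(t)+1$ times. By (iv), \eqref{eq:DR} and $f\le1/T$, Lemma~\ref{lem:through} applies to $\psi$ with $M=CT^2/k$ and $V=CT/k$. Take $\theta=\sqrt T$ and use $\E[(H-\theta)^+]\le\E[H^2]/\theta$. The second term in \eqref{eq:charge} is then at most $CT^{3/2}/k+o(1)$. By \eqref{eq:DR}, the next two terms are at most $CT^2/k^{3/2}+CT/k\le CT^{3/2}/k$. Hence
\[
p[g(Y)]\le K/T+CT^{3/2}/k+o(1).
\]

For every real $y$ we have $y^2\ge(a+b)y-ab-g(y)$. Using \eqref{eq:r2} and $pr\le\gamma\rho$, we obtain
\[
p[Y^2]\ge a+b-ab\gamma\rho-K/T-CT^{3/2}/k-o(1).
\]
By \eqref{eq:K}, this is \eqref{eq:goal}.

If all $p_i$ are equal, then $R=0$. If also $H\le1/\varepsilon$, take $\theta=1/\varepsilon$ instead. All error terms in \eqref{eq:charge} are then at most $CT/k\le C$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:universal}}\label{app:universal}

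Let the given strategy have rates $(r,f)$, and let $0<\eta<1/6$. In this proof, $O(1)$ and $o(1)$ refer to $k\to\infty$. They may depend on $\eta$ and $\delta$, but not on the strategy. The constants $c$ and $C$ depend only on $\varepsilon$ and $m$.

We construct a PS strategy and numbers $\Gamma_i\ge ck$ such that
\begin{equation}\label{eq:three}
\E[P^{PS}]\le\E[P]+C\eta,\qquad \E[\Delta_i^{PS}]\le\Gamma_i+O(1),\qquad
\Delta_w\ge(1-C\eta-o(1))\sum_iw_i\Gamma_i ,
\end{equation}
where the last inequality holds for all weights with $w_i\le1/(\delta k)$.

If $r/\mu>m-3\eta$, keep all servers awake and put $\Gamma_i=1/(m\mu p_i)$. Since $r\le m\mu$, \eqref{eq:three} follows from Lemma~\ref{lem:energy} and parts (a) and (c) of Theorem~\ref{thm:main}.

Otherwise, let $T$ be the point of $[\eta k,k/\eta]$ nearest to $1/f\in(0,\infty]$. The points of $[r/\mu,r/\mu+3\eta]$ with fractional part in $[\eta,1-\eta]$ contain an interval of length $\eta/2$. For large $k$ we can therefore choose such a point $\rho=J+\alpha$ with $\mu\alpha T$ an integer. Put $\Gamma_i=\Phi_i(\rho,T)\ge1/(m\mu p_i)$. Since $1/T\le f+\eta/k$, Lemma~\ref{lem:energy} gives
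\[
\beta\mu\rho+\kappa/T\le\E[P]+C\eta .
\]

If $(1-\alpha)T\ge\E[U]$, use $\mathrm{PS}(\rho,T)$. If not, then $\E[U]>\eta^2k>1/\varepsilon$ for large $k$, and so $\kappa/T\ge\beta\mu\E[U]/T\ge\beta\mu(1-\alpha)$. In that case keep $J+1$ servers awake. This uses power at most $\beta\mu\rho+\kappa/T$, and $1/((J+1)\mu p_i)\le\Gamma_i$. In both cases Theorem~\ref{thm:main}(a) gives the second inequality in \eqref{eq:three}.

If $f\le1/T$, the third inequality follows from Theorem~\ref{thm:main}(b). If $f>1/T$, then $T=\eta k$, and Lemma~\ref{lem:fluid} gives $\Gamma_i\le1/(p_ir)+\eta k$. The third inequality then follows from Theorem~\ref{thm:main}(c).

Now choose $\eta$ with $C\eta\le\delta/3$. Suppose that more than $\delta k$ users have $\E[\Delta_i^{PS}]>(1+\delta)\E[\Delta_i]$. The uniform weights on these users give
\[
(1+\delta)(1-\delta/3-o(1))\sum_iw_i\Gamma_i\le\sum_iw_i\Gamma_i+O(1).
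\]
This is false for large $k$. \hfill$\blacksquare$

\section{Proofs of Theorem~\ref{thm:cube} and Proposition~\ref{prop:routing}}\label{app:cube}

The quantities $A$, $Q$ and $T_*$ are of order $k$, $1/k$ and $k^{2/3}$. Put
\[
\Delta_0=\frac{S_1}{\mu\rho_0},\qquad
\Delta_1=\min_{T>0}\Big(\frac AT+QT^2\Big)=\frac{3A}{2T_*}=3QT_*^2=3\Big(\frac{A^2Q}4\Big)^{1/3}.
\]
If $T_*/2\le T\le2T_*$ and $|\rho-\rho_0|\le Ck^{-2/3}$, then \eqref{eq:expand} gives
\begin{equation}\label{eq:sumPhi}
\sum_iw_i\Phi_i(\rho,T)=\frac{S_1}{\mu\rho}+QT^2+O(1).
\end{equation}
For such $(\rho,T)$ and large $k$, Theorem~\ref{thm:main} applies with $\varepsilon/2$ in place of $\varepsilon$, and its error terms are $O(1)$.

\subsection{Upper Bound}

The stated strategy has $T=T_*+O(1)$ and $\rho=J+B/(\mu T)=\rho_0-\kappa/(\beta\mu T)$. It is defined for large $k$, because $\E[U]$ is bounded. By Lemma~\ref{lem:energy}, its power is exactly $\beta\mu\rho_0$. Also $S_1/(\mu\rho)=\Delta_0+A/T+O(k/T^2)$. Theorem~\ref{thm:main}(a) and \eqref{eq:sumPhi} give $\Delta_w\le\Delta_0+\Delta_1+C$.

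\subsection{Lower Bound}

Take a strategy that meets the budget and has rates $(r,f)$. We may assume that $\Delta_w\le Ck$. Theorem~\ref{thm:main}(c) then gives $\Delta_w\ge S_1/r-C$. Put $\rho=\rho_0-\kappa f/(\beta\mu)$. By Lemma~\ref{lem:energy}, $0<r\le\mu\rho$. By convexity,
\[
\frac{S_1}{r}\ge\frac{S_1}{\mu\rho}\ge\Delta_0+Af .
\]
If $f\ge2/T_*$, then $Af\ge\Delta_1$ and we are done. Otherwise let $T=\min(1/f,2T_*)$. Theorem~\ref{thm:main}(b) and \eqref{eq:sumPhi} give
\[
\Delta_w\ge\Delta_0+Af+QT^2-C .
\]
If $T=1/f$, then $Af+QT^2\ge\Delta_1$ by the definition of $\Delta_1$. If $T=2T_*$, then $QT^2=4QT_*^2\ge\Delta_1$. This proves Theorem~\ref{thm:cube}. \hfill$\blacksquare$

\subsection{Controlled Routing}

Uniform routing is still available, so only the lower bound needs proof. We now have $r\le m/h\le C$. Lemma~\ref{lem:reduce}, Theorem~\ref{thm:main}(c) and \eqref{eq:busy} do not use the routing rule. Pass to a subsequence along which $\ta{n_{ID}}\to\iota$. Counting busy, idle and setup time gives
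\[
\E[P]\ge P_Bhr+P_{ID}\,\iota+P_{ST}\E[U]f\ge\beta r+\kappa f+\varepsilon\iota-C/k .
\]
If $\iota\ge C_1k^{-2/3}$ for a large enough constant $C_1$, then $S_1/r\ge\Delta_0+\Delta_1$, and Theorem~\ref{thm:main}(c) finishes the proof.

Otherwise, bound the left side of \eqref{eq:idle} directly by $M(r/\lambda+\iota)+o(1)$. For $T\le2T_*$ we have $M\le Ck^{1/3}$, so this bound is $O(k^{-1/3})$. Thus Theorem~\ref{thm:main}(b) still holds for such $T$ with error $O(1)$. The argument of the previous subsection applies with the budget increased by $C/k$. This changes $\Delta_0+\Delta_1$ by $O(1)$. \hfill$\blacksquare$

\section{Proof of Proposition~\ref{prop:memoryless}}\label{app:memoryless}

We may assume that $\Delta_w<\infty$. Under a memoryless strategy, the cycles between consecutive starts are i.i.d. Let $V$ be the length of a cycle and $v=\E[V]=1/r$. Let $v_i$ be the mean length of a cycle whose packet is from source $i$.

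Just before a start, $x_i$ is independent of the coming cycle. Its stationary mean $\chi$ satisfies $\chi=(1-p_i)\chi+v$, so $\chi=v/p_i$. The mean area under $x_i$ in one cycle is therefore $(v/p_i)(v-p_iv_i)+\E[V^2]/2$. Hence
\[
\E[\Delta_i]\ge\frac v{p_i}-v_i+\frac{\E[V^2]}{2v}.
\]
By \eqref{A}, $\sum_iw_iv_i\le C\sum_ip_iv_i=Cv$.

The length $V$ is the sum of the processing time, the time from its end to the next arrival, and a remainder $V'\ge0$ of mean $v-1/\mu$. The remainder vanishes unless the cycle contains a setup, which has probability at most $fv$. By the Cauchy--Schwarz inequality, $(v-1/\mu)^2\le fv\,\E[V^2]$. Lemma~\ref{lem:energy} gives $r+\kappa f/\beta\le\mu\rho_0$, and in particular $r/\mu\le\rho_0$. Thus
\[
\Delta_w\ge\frac{S_1-C}{r}+\frac{(1-\rho_0)^2}{2f}.
\]
Multiply the left side by $\mu\rho_0$ and the right side by $r+\kappa f/\beta$. Another application of the Cauchy--Schwarz inequality gives \eqref{eq:memoryless}. Part (a) follows by expanding the square and comparing with \eqref{eq:cube}.

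For (b), inequality \eqref{eq:memoryless} gives $\Delta_w\ge(2-\rho_0)^2k/(\mu\rho_0)-C$. Consider PS with $\alpha=\rho_0/2$ and $T=4k/(\mu\rho_0)$. It has $B=2k$ and $L\ge2k/\mu\ge\E[U]$, and its power is $\beta\mu\rho_0$. With $\gamma=\mu/k$ we have $\gamma\alpha T/2=1$, so \eqref{eq:closed} gives
\[
\Phi_i=\frac T2\big(\alpha(2-\alpha)+(1-\alpha)^2\coth1\big)\le\frac{2k}{\mu\rho_0}\coth1 .
\]
By Theorem~\ref{thm:main}(a), $\Delta^*$ is at most this value plus $C$. Dividing the two bounds proves (b). \hfill$\blacksquare$

\end{document}
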